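# Exact conditions for weak convergence of the Tukey depth process, with an application to distributions with a density

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary distribution on $\mathbb R^d$ and an arbitrary index set, we give a necessary and sufficient condition for weak convergence of the empirical Tukey depth process in the uniform norm, and we determine when the limit is Gaussian. If no hyperplane has positive probability, the condition amounts to continuity of the set of minimal half-spaces, and it always fails on the whole space. The completed graph of the process nevertheless converges for every distribution. As an application, take $d\ge2$. For a $C^1$ density with a connected positivity set and mild decay, the process converges locally uniformly on an open set of full measure. For a generic Lipschitz density on a ball, it converges on no non-empty open subset of the ball.

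*Keywords:* Baire category; Brownian bridge; empirical process; minimal half-space; Tukey depth

## 1. Introduction

Fix a probability distribution $F$ on $\mathbb R^d$. For $x\in\mathbb R^d$ and $u$ in the unit sphere $U$, put $H[x,u]:=\{y:u\cdot(y-x)\ge0\}$. The depth of Tukey (1975) is
$$D(x):=\inf_{u\in U}FH[x,u].$$
Replacing $F$ by the empirical distribution $\hat F_n$ of $n$ independent observations gives $D_n$, and the *Tukey depth process* is $L_n:=n^{1/2}(D_n-D)$. We ask on which index sets $L_n$ converges weakly in the uniform norm.

The basic result is Theorem 2.1 of Massé (2004). It assumes that hyperplanes have probability zero, and that at each point of positive depth the infimum is attained either in finitely many directions or in all of them. Convergence then holds on closed sets that do not accumulate at a *rough* point, that is, a point of positive depth with several minimal directions. Massé also proved non-convergence for a class of planar distributions. He conjectured that the limit at a rough point is never Gaussian.

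Weak convergence of depth processes was studied further by Arcones *et al.* (2006). We were unable to consult that paper for a detailed comparison, and we claim no novelty for the principle that uniformly separated minimizers yield uniform convergence. At a single point, the limit for arbitrary $F$ follows from directional differentiability of the infimum (Shapiro 1991; Cárcamo *et al.* 2020). For general value functions, Firpo *et al.* (2023) show that this differentiability need not be uniform. They note that continuity of the derivative is necessary in a compact continuous setting, remark on the difficulty of finding a general condition for uniformity, and treat norms of the process instead. Non-smooth depth contours are studied by Gijbels and Nagy (2016).

We characterize convergence with no assumption on $F$ or on the index set, and we also treat index sets that vary with $n$. When hyperplanes have probability zero, the characterization removes Massé's condition on the number of minimal directions. It also extends his negative result to every such distribution in every dimension. His conjecture holds once half-spaces that differ by a null set are identified.

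The limit theorems are stated in Section 2. In Section 3 they are used to find how large the index set can be when $F$ has a density. Section 4 contains the geometry of minimal half-spaces and some examples, and Section 5 the proofs of the theorems.

## 2. Limit theorems for the depth process

Weak convergence, written $\rightsquigarrow$, is that of van der Vaart and Wellner (1996). We write $\ell^\infty(A)$ for the bounded functions on $A$, with uniform norm $\|\cdot\|_A$.

Let $\mathcal H$ be the class of closed half-spaces. Identify Borel sets that differ by an $F$-null set, and put $\rho(G,G'):=F(G\triangle G')$. This metric is complete and the Vapnik–Chervonenkis class $\mathcal H$ is totally bounded, so its closure $\mathcal G$ is compact. Let $\mathcal C\subset\ell^\infty(\mathcal H)$ consist of the $\rho$-uniformly continuous functions, which we identify with the continuous functions on $\mathcal G$.

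The empirical process $\nu_n:=n^{1/2}(\hat F_n-F)$ converges weakly in $\ell^\infty(\mathcal H)$ to the Brownian bridge $\nu_F$. This is a centred Gaussian element of $\mathcal C$ with covariance $F(G\cap G')-FG\,FG'$.

Define the *excess* $\Delta(x,u):=FH[x,u]-D(x)$ and the set of *minimal directions* $V(x):=\{u:\Delta(x,u)=0\}$. Since $V(x)$ may be empty, we work with
$$M(x):=\{G\in\mathcal G: H[x,u_k]\to G\text{ for some }u_k\text{ with }\Delta(x,u_k)\to0\}.$$
This set is non-empty and compact, and its members have probability $D(x)$. Call $x$ *essentially smooth* if $M(x)$ is a singleton, and *essentially rough* otherwise. Let $\mathcal R$ be the set of essentially rough points. All of them have positive depth.

For $\phi\in\ell^\infty(\mathcal H)$ and $\epsilon>0$, put
$$J_\epsilon(\phi)(x):=\inf\{\phi H[x,u]:\Delta(x,u)\le\epsilon\},\qquad J(\phi):=\lim_{\epsilon\downarrow0}J_\epsilon(\phi).$$
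The map $J$ is the pointwise derivative of Cárcamo *et al.* (2020). For $\phi\in\mathcal C$, compactness gives $J(\phi)(x)=\min_{G\in M(x)}\phi G$.

Finally, for $A\subset\mathbb R^d$ and $\delta>0$, let
$$\gamma(A,\delta):=\inf\{\Delta(x,u):x\in A,\ u\in U,\ \rho(H[x,u],M(x))\ge\delta\},$$
with $\inf\emptyset=\infty$. By compactness, $\gamma(\{x\},\delta)>0$ for every $x$.

**Theorem 2.1.** *Let $F$ be any distribution and $A$ any non-empty subset of $\mathbb R^d$. The following are equivalent:*

(i) *$\gamma(A,\delta)>0$ for every $\delta>0$;*

(ii) *$\|L_n-J(\nu_n)\|_A\to0$ in outer probability;*

(iii) *$L_n\rightsquigarrow J(\nu_F)$ in $\ell^\infty(A)$;*

(iv) *some subsequence of $\{L_n\}$ converges weakly in $\ell^\infty(A)$.*

*The process $J(\nu_F)$ is tight. It is Gaussian on $\mathbb R^d\setminus\mathcal R$, and $J(\nu_F)(x)$ is non-Gaussian for every $x\in\mathcal R$.*

The equivalence of (i) and (ii) is a special case of the next result, which determines how fast an index set may grow.

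**Theorem 2.2.** *Let $F$ be any distribution and $\{A_n\}$ any sequence of non-empty sets. Then $\|L_n-J(\nu_n)\|_{A_n}\to0$ in outer probability if and only if $n^{1/2}\gamma(A_n,\delta)\to\infty$ for every $\delta>0$. The same holds along any subsequence.*

The criterion takes a geometric form under Massé's smoothness condition:

(S) Every hyperplane has $F$-probability zero.

Continuity of $M$ refers to the Hausdorff distance between compact subsets of $\mathcal G$.

**Theorem 2.3.** *Let $F$ satisfy* (S), *and let $A$ be a non-empty set with closure $\bar A$.*

(i) *$\{L_n\}$ converges weakly in $\ell^\infty(A)$ if and only if the restriction of $M$ to $\bar A$ is continuous.*

(ii) *If $A$ is open and connected, this happens if and only if $\bar A\cap\mathcal R=\emptyset$ or $M$ is constant on $\bar A$.*

(iii) *If $A$ is a neighbourhood of the set of deepest points, no subsequence of $\{L_n\}$ converges weakly in $\ell^\infty(A)$. In particular, this applies to $A=\mathbb R^d$.*

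**Remark 2.1.** Under (S), $M$ is continuous at every essentially smooth point (Proposition 4.1). Hence (i) contains Theorem 2.1 of Massé (2004), without its condition (LR) that $V(x)$ be finite or equal to $U$ when $D(x)>0$. Part (iii) contains his Theorem 2.4.

**Remark 2.2.** Under (S) and (LR), every rough point is essentially rough. Indeed, suppose $M(x)$ is a singleton and $u\ne v$ lie in $V(x)$. Opposite half-spaces are at distance 1, so $V(x)$ contains no antipodal pair. For $w$ on the shorter arc from $u$ to $v$, the set $H[x,w]$ lies between $H[x,u]\cap H[x,v]$ and $H[x,u]\cup H[x,v]$, so $w\in V(x)$. Thus $V(x)$ is neither finite nor $U$. Theorem 2.1 therefore proves the conjecture in Massé's Remark 2.1 as worded, under his assumptions.

A limit theorem on the whole space needs a weaker topology. We use completed graphs, in the spirit of the $M_2$ topology of Skorokhod (1956) and the hypi-convergence of Bücher *et al.* (2014). For a bounded function $a$ with lower and upper semicontinuous hulls $\underline a$ and $\overline a$, put
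$$\Gamma(a):=\{(x,s):\underline a(x)\le s\le\overline a(x)\}.$$
Let $\mathcal K$ be the space of closed subsets of $\mathbb R^{d+1}$ at finite Hausdorff distance from $\mathbb R^d\times\{0\}$, with the Hausdorff metric. Define $\Lambda(\phi)\in\mathcal K$ by
$$\Lambda(\phi):=\Big\{(x,s):\ \lim_{\epsilon\downarrow0}\inf_{|y-x|<\epsilon}J_\epsilon(\phi)(y)\le s\le\lim_{\epsilon\downarrow0}\sup_{|y-x|<\epsilon}J(\phi)(y)\Big\}.$$

**Theorem 2.4.** *For every distribution $F$, $\Gamma(L_n)\rightsquigarrow\Lambda(\nu_F)$ in $\mathcal K$.*

In particular, $\sup_x|L_n(x)|$ converges in distribution to $\sup\{|s|:(x,s)\in\Lambda(\nu_F)\}$. Convergence of this one functional can also be deduced from Firpo *et al.* (2023).

## 3. Size of the index set for distributions with a density

In this section $d\ge2$, vol denotes Lebesgue measure, and $H[x]$ is any minimal half-space at $x$. We use the following condition:

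(C) $F$ has a lower semicontinuous density $f$ for which $\{f>0\}$ is connected.

By Theorem 2.3, part of the space must be discarded to obtain a uniform linear approximation. The next result gives the order of the volume that is needed.

**Theorem 3.1.** *Assume* (C), *and let $a_n\to\infty$. There are non-random Borel sets $E_n$ with $\operatorname{vol}(E_n)=O(a_nn^{-1/2})$ such that*
$$\sup_{x\notin E_n}|L_n(x)-\nu_nH[x]|\to0\quad\text{in outer probability}.\tag{1}$$
*In each dimension $d\ge2$, some $F$ satisfying* (C) *admits no such sets with $\operatorname{vol}(E_n)=O(n^{-1/2})$.*

Convergence on fixed open sets is more delicate. The threshold lies between continuously differentiable and Lipschitz densities.

**Theorem 3.2.** *Assume* (C), *with $f$ of class $C^1$ and $f(y)+|y|\,|\nabla f(y)|=O(|y|^{-d-\kappa})$ as $|y|\to\infty$, for some $\kappa>0$. Then $\operatorname{vol}(\bar{\mathcal R})=0$. On every closed subset of the open set $\mathbb R^d\setminus\bar{\mathcal R}$, $\{L_n\}$ converges weakly to a Gaussian process.*

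Let $\mathbb B$ be the open unit ball, and let $c_d$ make $f_0(y):=c_d(1-|y|)_+$ a probability density. Fix $\lambda>c_d$. Let $\mathcal L$ be the set of $\lambda$-Lipschitz probability densities on $\mathbb R^d$ that vanish outside $\mathbb B$. It is complete in the uniform norm.

**Theorem 3.3.** *Every density in some dense $G_\delta$ subset of $\mathcal L$ has the following properties. It is positive on $\mathbb B$, the set $\mathcal R$ is dense in $\mathbb B$, and $\{L_n\}$ fails to converge weakly in $\ell^\infty(A)$ whenever the interior of $A$ meets $\mathbb B$.*

## 4. Properties of minimal half-spaces and examples

We use some standard facts (Rousseeuw and Ruts 1999; Massé 2004, Section 4). For $\alpha>0$, the set $Q_\alpha:=\{D\ge\alpha\}$ is compact and convex. The depth attains a maximum $\alpha^*>0$. Under (S), dominated convergence shows that $(x,u)\mapsto H[x,u]$ is $\rho$-continuous, so $D$ and $\Delta$ are continuous.

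If $H\in\mathcal H$ has inner normal $u$ and contains $x$, then $H\supset H[x,u]$. Consequently,
$$x\in H\ \Longrightarrow\ D(x)\le FH,\ \text{ with equality only if }u\in V(x)\text{ and }\rho(H,H[x,u])=0.\tag{2}$$

**Proposition 4.1.** *Assume* (S).

(i) *If $x_k\to x$ and $\Delta(x_k,u_k)\to0$, every cluster point of $\{u_k\}$ lies in $V(x)$. Hence $M(x)=\{H[x,v]:v\in V(x)\}$, and $\sup_{G\in M(y)}\rho(G,M(x))\to0$ as $y\to x$.*

(ii) *Suppose $\xi\cdot v<0$ for all $v\in V(x)$. For small $t>0$, every minimal half-space at $x+t\xi$ contains $x$, and $D(x+t\xi)\ge D(x)$.*

*Proof.* Part (i) follows from the continuity just noted and the compactness of $U$. By (i), the open set $\{u:\xi\cdot u<0\}$ contains $V(x+t\xi)$ for small $t$. For such $u$ and $t>0$ we have $x\in H[x+t\xi,u]$, and (2) applies. □

The next result is related to the ray basis theorem (Donoho and Gasko 1992; Laketa and Nagy 2022). We give a direct proof.

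**Proposition 4.2.** *Under* (S), *some deepest point is essentially rough.*

*Proof.* Let $G$ be a minimal half-space at a deepest point $x^*$. Let $z$ be the mean of the probability measure proportional to $1_G(y)(1+|y|)^{-1}F(\mathrm dy)$. By (S), $z$ is interior to every $H\in\mathcal H$ with $\rho(H,G)=0$. In particular $\xi:=x^*-z\ne0$.

The set $\{t\ge0:G\in M(x^*+t\xi)\}$ contains 0. It is closed by Proposition 4.1(i), and bounded because $Q_{\alpha^*}$ is bounded. Let $\tau$ be its maximum and $x:=x^*+\tau\xi$.

Suppose $M(x)=\{G\}$. Every $v\in V(x)$ then satisfies $v\cdot(z-x)>0$, that is, $v\cdot\xi<0$. By Proposition 4.1(ii), a minimal half-space $H$ at $x+t\xi$ contains $x$ for small $t>0$. Since $FH\le\alpha^*=D(x)$, (2) gives $H\in M(x)$. Thus $G\in M(x+t\xi)$, contradicting the choice of $\tau$. □

**Proposition 4.3.** *Assume* (S), *and let $B$ be an open ball.*

(i) *If $D$ is not constant on $B$, some $x\in B$ has exactly one minimal direction and lies in the closure of $\{D>D(x)\}$.*

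(ii) *If $B\subset\mathcal R$ and $M$ is continuous on $B$, then $M$ is constant on $B$.*

*Proof.* (i) For some $\alpha$, the ball $B$ meets both the open set $O:=\{D>\alpha\}$ and its complement, so it contains a boundary point of $O$. Take $p\in O$ close to that point, and let $x$ be a point of $O^c$ nearest to $p$. Then $x\in B\cap\partial O$ and $D(x)=\alpha$.

By (2), a minimal half-space at $x$ misses $O$. It therefore misses the open ball with centre $p$ and radius $|x-p|$, so its direction is $(x-p)/|x-p|$.

(ii) By (i), $D$ is constant on $B$. It suffices to show that $M$ is constant on each ball $B'$ of radius $r$ whose concentric ball of radius $2r$ lies in $B$. For $x\in B'$ and $v\in V(x)$ we have $D(x+rv)=D(x)$, so the slab $\{y:0\le v\cdot(y-x)<r\}$ is null.

Fix $R$ and put $B_R:=\{|y|\le R\}$. Suppose two of the affine functions $y\mapsto v\cdot(y-x)$, with $x\in B'$ and $v\in V(x)$, differ by less than $r$ throughout $B_R$. Because their slabs are null, the two half-spaces agree almost everywhere on $B_R$. These affine functions form a totally bounded family on $B_R$, so only finitely many traces $H[x,v]\cap B_R$ occur, up to null sets.

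The map $x\mapsto\{G\cap B_R:G\in M(x)\}$ is thus continuous with finitely many values, and so is constant on $B'$. Its Hausdorff distance from $M(x)$ is at most $F(B_R^c)$. Let $R\to\infty$. □

When $d\ge2$ and $F$ has a density $f$, let $m(u,c)$ be the integral of $f$ over the hyperplane $\{u\cdot y=c\}$. Let $b(u,c)$ be the barycentre of $f$ on that hyperplane, when it exists. The barycentre property below goes back to Dupin; see Nagy *et al.* (2019).

**Proposition 4.4.** (i) *Under* (C), *for each $\alpha>0$, $m(u,u\cdot x)$ is bounded away from 0 on $U\times Q_\alpha$.*

(ii) *Let $f$ be continuous and $O(|y|^{-d-\kappa})$ for some $\kappa>0$. Then $FH[x,u]$ is a $C^1$ function of $(x,u)$, with $x$-gradient $-m(u,u\cdot x)u$. If $m(u,u\cdot x)>0$, its derivative in $u$ vanishes exactly when $b(u,u\cdot x)=x$. Under the assumptions of Theorem 3.2, $b$ is $C^1$ on $\{m>0\}$.*

*Proof.* (i) A hyperplane through a point of positive depth has positive probability on both sides. It therefore meets the connected open set $\{f>0\}$, and $m>0$ there. By Fatou's lemma $m$ is lower semicontinuous, and $U\times Q_\alpha$ is compact.

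(ii) Take orthonormal coordinates $y=(z,s)\in\mathbb R^{d-1}\times\mathbb R$. The half-spaces $\{s\ge c+\theta\cdot z\}$ form a smooth chart of $\mathcal H$. By dominated convergence, their probability $\Psi(\theta,c)$ has the continuous derivatives
$$\partial_c\Psi=-\int f(z,c+\theta\cdot z)\,\mathrm dz,\qquad\nabla_\theta\Psi=-\int zf(z,c+\theta\cdot z)\,\mathrm dz.$$
The barycentre has $z$-coordinate $\nabla_\theta\Psi/\partial_c\Psi$. Placing the origin at $x$ and the last axis along $u$ gives the assertions about $FH[x,u]$. Under the assumptions of Theorem 3.2 both integrals are $C^1$, since $(1+|z|)^2|\nabla f(z,s)|\le C(1+|z|)^{1-d-\kappa}$, which is integrable on $\mathbb R^{d-1}$. □

**Example 4.1.** Let $X\sim F$ have $d\ge2$ independent standard Cauchy coordinates. Then $u\cdot X$ is Cauchy with scale $|u|_1$, which gives the well-known formula
$$FH[x,u]=\tfrac12-\tfrac1\pi\arctan(u\cdot x/|u|_1).$$
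Hence $V(x)=\{u:u\cdot x=|u|_1|x|_\infty\}$.

For $d=2$ and $x=(a,a)$ with $a>0$, this is a fixed quarter circle, so (LR) fails. By Theorem 2.3, $\{L_n\}$ still converges weakly on $\{(a,a):a\ge1\}$. Every point of this set is essentially rough and none is isolated.

Now let $d\ge2$ and $K>0$, and consider the set
$$T_n:=\{x:1\le x_2\le2,\ 0<x_1-x_2\le Kn^{-1/2},\ |x_j|\le\tfrac12\text{ for }j\ge3\},$$
of volume $Kn^{-1/2}$. Let $e_1,e_2$ be the first two basis vectors. For $x\in T_n$ we have $V(x)=\{e_1\}$ and $\Delta(x,e_2)\le Kn^{-1/2}$, while
$$\rho(H[x,e_1],H[x,e_2])\ge\delta_0:=P(X_1<0,\,X_2\ge2)>0.$$
Thus $n^{1/2}\gamma(A_n,\delta_0)\le K$ whenever $A_n$ meets $T_n$.

**Example 4.2.** Let $F$ be uniform on three small equal discs centred at the vertices of an equilateral triangle. Near the centroid, every half-plane $H[x,u]$ contains a whole disc, and each disc can be cut off alone. So $M(x)$ consists of the three discs, and the second alternative in Theorem 2.3(ii) does occur.

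**Example 4.3.** If $F$ has finite support, $\Delta$ takes finitely many values, so $\gamma(\mathbb R^d,\delta)>0$ for all $\delta>0$. Hence (S) cannot be omitted from Theorem 2.3(iii).

## 5. Proofs

### 5.1. Tools from weak convergence

Write $\|\phi\|:=\|\phi\|_{\mathcal H}$ and $w(\phi,\delta):=\sup\{|\phi H-\phi H'|:\rho(H,H')<\delta\}$. Since $\nu_n\rightsquigarrow\nu_F\in\mathcal C$, the sequence $\|\nu_n\|$ is bounded in outer probability, $\operatorname{dist}(\nu_n,\mathcal C)\to0$ in outer probability, and
$$\lim_{\delta\downarrow0}\limsup_nP^*(w(\nu_n,\delta)>\eta)=0\qquad\text{for all }\eta>0.\tag{3}$$
We also use two results from van der Vaart and Wellner (1996).

**Proposition 5.1** (their Lemma 1.3.8 and Theorem 1.5.4). *A sequence of maps into $\ell^\infty(A)$ converges weakly to a tight limit $X$ if and only if it is asymptotically tight and its marginals converge weakly to those of $X$.*

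**Proposition 5.2** (a case of their Theorem 1.11.1). *Let $g_n$ be maps from $\ell^\infty(\mathcal H)$ to a metric space with a common Lipschitz constant. If $g_n\to g$ pointwise on $\mathcal C$, then $g_n(\nu_n)\rightsquigarrow g(\nu_F)$.*

### 5.2. Proofs for Section 2

For $t>0$, put
$$\Phi_t(\phi)(x):=\inf_{u\in U}\{\phi H[x,u]+t\Delta(x,u)\}.$$
Then $L_n=\Phi_{\sqrt n}(\nu_n)$. The maps $\Phi_t$, $J_\epsilon$ and $J$ are 1-Lipschitz from $\ell^\infty(\mathcal H)$ to $\ell^\infty(\mathbb R^d)$, and they vanish at $\phi=0$.

**Lemma 5.3.** *Let $\phi\in\ell^\infty(\mathcal H)$.*

(i) *$\Phi_t(\phi)\le J_\epsilon(\phi)+t\epsilon$, and hence $\Phi_t(\phi)\le J(\phi)$.*

(ii) *If $t\epsilon\ge2\|\phi\|$, then $\Phi_t(\phi)\ge J_\epsilon(\phi)$. Hence $\Phi_t(\phi)\to J(\phi)$ pointwise as $t\to\infty$.*

(iii) *If $t\gamma(A,\delta)\ge2\|\phi\|$, then $\|J(\phi)-\Phi_t(\phi)\|_A\le w(\phi,\delta)$.*

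*Proof.* For (i), restrict the infimum to directions with excess at most $\epsilon$. For (ii), those directions contribute at least $J_\epsilon(\phi)(x)$, and the others contribute at least $\|\phi\|\ge J_\epsilon(\phi)(x)$.

For (iii), let $x\in A$. A direction with $\rho(H[x,u],M(x))\ge\delta$ contributes at least $\|\phi\|\ge J(\phi)(x)$. For any other $u$, there are $u_k$ with $\Delta(x,u_k)\to0$ and $\rho(H[x,u],H[x,u_k])<\delta$. Then
$$J(\phi)(x)\le\liminf_k\phi H[x,u_k]\le\phi H[x,u]+w(\phi,\delta).$$
Together with (i), this proves (iii). □

Necessity rests on the following property of the bridge.

**Lemma 5.4.** *Let $M\subset\mathcal G$ be non-empty and compact, and let $G\in\mathcal G\setminus M$. Suppose $G$ and all members of $M$ have the same probability $\alpha$. Then $P(\min_M\nu_F-\nu_FG>C)>0$ for every $C$.*

*Proof.* Put $\delta:=\rho(G,M)>0$. Since distinct elements have probability $\alpha$, we have $\sigma^2:=\alpha(1-\alpha)>0$. Let $Z:=\nu_FG$. For $G'\in M$,
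$$\operatorname{cov}(\nu_FG'-Z,Z)=F(G\cap G')-\alpha=-\rho(G,G')/2.$$
Hence $R(G'):=\nu_FG'-Z+\rho(G,G')Z/(2\sigma^2)$ is a continuous Gaussian process on $M$, independent of $Z$. On $\{Z<0\}$,
$$\min_M\nu_F-Z\ge\frac{\delta|Z|}{2\sigma^2}+\min_MR.$$
The last minimum is finite and independent of $Z\sim N(0,\sigma^2)$, which proves the lemma. □

**Proof of Theorem 2.2.** By Lemma 5.3(iii),
$$P^*(\|L_n-J(\nu_n)\|_{A_n}>\eta)\le P^*(2\|\nu_n\|>n^{1/2}\gamma(A_n,\delta))+P^*(w(\nu_n,\delta)>\eta).$$
Letting $n\to\infty$ and then $\delta\downarrow0$ proves sufficiency, by (3).

Conversely, suppose $n^{1/2}\gamma(A_n,\delta)<C$ along a subsequence. Choose $x_n\in A_n$ and $H_n=H[x_n,u_n]$ with
$$n^{1/2}\Delta(x_n,u_n)<C,\qquad\rho(H_n,M(x_n))\ge\delta.$$
Both $\mathcal G$ and the space of its non-empty compact subsets are compact. Along a further subsequence, therefore, $H_n\to G$, $M(x_n)\to M$ and $D(x_n)\to\alpha$. These limits satisfy the assumptions of Lemma 5.4.

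The maps $g_n(\phi):=J(\phi)(x_n)-\phi H_n$ are 2-Lipschitz and converge on $\mathcal C$ to $\min_M\phi-\phi G$. Moreover $L_n(x_n)\le\nu_nH_n+C$, so
$$\|L_n-J(\nu_n)\|_{A_n}\ge g_n(\nu_n)-C.$$
Proposition 5.2, the portmanteau theorem and Lemma 5.4 now give, along the subsequence,
$$\liminf P^*(\|L_n-J(\nu_n)\|_{A_n}>1)\ge P\big(\min_M\nu_F-\nu_FG>C+1\big)>0.$$
Both parts of the argument apply unchanged to any subsequence of sample sizes. □

**Proof of Theorem 2.1.** Theorem 2.2 shows that (i) and (ii) are equivalent. Since $J$ is Lipschitz, $J(\nu_F)$ is tight and $J(\nu_n)\rightsquigarrow J(\nu_F)$. Hence (ii) implies (iii), which implies (iv).

Assume (iv), with limit $L$, and work along the subsequence. Let $S$ be the closure in $\ell^\infty(A)$ of $\bigcup_k\Phi_{\sqrt k}(\mathcal C)$. It is complete and separable, and $\operatorname{dist}(L_n,S)\le\operatorname{dist}(\nu_n,\mathcal C)\to0$ in outer probability. Thus $L\in S$ almost surely, and $L$ is tight.

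Both $L_n$ and $J(\nu_n)$ are then asymptotically tight, and so is their difference. Its marginals tend to zero, by Theorem 2.2 applied to singletons. Proposition 5.1 gives (ii) along the subsequence, and Theorem 2.2 gives (i).

Off $\mathcal R$, the process $J(\nu_F)$ consists of evaluations of $\nu_F$, so it is Gaussian. Let $x\in\mathcal R$, take distinct $G,G'\in M(x)$, and put $\sigma^2:=D(x)(1-D(x))$. The variable $Y:=J(\nu_F)(x)$ is at most $\nu_FG$ and at most $(\nu_FG+\nu_FG')/2$. These are centred normal variables with the different variances $\sigma^2$ and $\sigma^2-\rho(G,G')/4$.

If $Y\sim N(\mu,s^2)$ is bounded above by an $N(0,\tau^2)$ variable, comparison of quantiles gives $\mu+sq\le\tau q$ for all real $q$, so $s=\tau$. This cannot hold for two values of $\tau$. Hence $Y$ is not Gaussian. □

**Proof of Theorem 2.3.** (i) Suppose $M$ is continuous on $\bar A$ but $\gamma(A,\delta)=0$. Choose $x_k\in A$ and $u_k$ with $\Delta(x_k,u_k)\to0$ and
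$$\delta\le\rho(H[x_k,u_k],M(x_k))\le2D(x_k)+\Delta(x_k,u_k).$$
Eventually $x_k\in Q_{\delta/3}$, so we may assume $x_k\to x\in\bar A$ and $u_k\to v$. By Proposition 4.1, $H[x_k,u_k]\to H[x,v]\in M(x)$. Since $M(x_k)\to M(x)$, this is a contradiction. Theorem 2.1 therefore gives convergence.

Conversely, assume convergence, so that $\gamma(A,\delta)>0$ for all $\delta$. Let $x_k\in A$ tend to $x\in\bar A$. For $v\in V(x)$ we have $\Delta(x_k,v)\to0$, and hence $\rho(H[x_k,v],M(x_k))\to0$. Thus $\rho(G,M(x_k))\to0$ for each $G\in M(x)$, and the convergence is uniform on this compact set. With Proposition 4.1(i), this gives $M(x_k)\to M(x)$.

If the $x_k$ only lie in $\bar A$, what we have just proved provides $y_k\in A$ such that $|y_k-x_k|$ and the distance between $M(y_k)$ and $M(x_k)$ are less than $1/k$. Again $M(x_k)\to M(x)$.

(ii) Either alternative makes $M$ continuous on $\bar A$, the first by Proposition 4.1(i). Conversely, let $M$ be continuous on $\bar A$ and let $\bar A$ meet $\mathcal R$. The diameter of $M(x)$ is continuous on $\bar A$, so $A\cap\mathcal R$ is open and contains a point $x_0$. The set $\{x\in A:M(x)=M(x_0)\}$ is closed in $A$, and it is open by Proposition 4.3(ii). It therefore equals $A$, and $M$ is constant on $\bar A$.

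(iii) The set $A$ contains an open $\epsilon$-neighbourhood $A'$ of the compact convex set $Q_{\alpha^*}$. The set $A'$ is connected, and it meets $\mathcal R$ by Proposition 4.2. Since $D$ is not constant on $A'$, neither is $M$. By (ii) and Theorem 2.1, no subsequence converges on $A'$, and hence none converges on $A$. □

**Proof of Theorem 2.4.** The maps $\phi\mapsto\Gamma(\Phi_t(\phi))$ are 1-Lipschitz. Fix $\phi\in\mathcal C$ and write $a_t:=\Phi_t(\phi)$. By Proposition 5.2, it suffices to show that $\Gamma(a_t)\to\Lambda(\phi)$ as $t\to\infty$. All these sets have non-empty vertical sections contained in $[-\|\phi\|,\|\phi\|]$.

Given $\delta>0$, choose $R$ with $D<\delta/2$ on $\{|x|>R\}$. On this set, half-spaces with excess at most $\delta/2$ have probability less than $\delta$. For large $t$, Lemma 5.3 gives $J_{\delta/2}(\phi)\le a_t\le J(\phi)$. Hence over $\{|x|>R\}$ the sections of both $\Gamma(a_t)$ and $\Lambda(\phi)$ lie within $w(\phi,\delta)$ of $\phi(\emptyset)$. Since $w(\phi,\delta)\to0$ as $\delta\downarrow0$, it remains to treat points with $|x|\le R$.

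Let $t_k\to\infty$, and let $(x_k,s_k)\in\Gamma(a_{t_k})$ tend to $(x,s)$. For each $\epsilon>0$ and large $k$, Lemma 5.3 gives
$$\inf_{|y-x|<\epsilon}J_\epsilon(\phi)(y)\le s_k\le\sup_{|y-x|<\epsilon}J(\phi)(y).$$
So $(x,s)\in\Lambda(\phi)$. By compactness, the points of $\Gamma(a_t)$ with $|x|\le R$ approach $\Lambda(\phi)$ uniformly.

Now let $(x,s)\in\Lambda(\phi)$ and $\eta>0$, and let $B$ be the open ball of radius $\eta$ about $x$. For every $t$, Lemma 5.3(i) with $\epsilon<\min\{\eta,\eta/(2t)\}$ yields a point of $B$ where $a_t<s+\eta$. Some point of $B$ satisfies $J(\phi)>s-\eta$, and there $a_t>s-\eta$ for large $t$.

For such $t$, the closed sets $\{\underline{a_t}\le s+\eta\}$ and $\{\overline{a_t}\ge s-\eta\}$ both meet $B$ and together cover it. They therefore intersect in $B$, so $(x,s)$ is within $2\eta$ of $\Gamma(a_t)$. Thus $\operatorname{dist}(\cdot,\Gamma(a_t))\to0$ pointwise on $\Lambda(\phi)$. These functions are 1-Lipschitz, so the convergence is uniform for $|x|\le R$. □

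### 5.3. Proofs for Section 3

Let $E(\delta,\epsilon)$ be the set of $x$ for which there are $u,v\in U$ with
$$\Delta(x,u)\le\epsilon,\qquad\Delta(x,v)\le\epsilon,\qquad\rho(H[x,u],H[x,v])\ge\delta.$$
Under (S) this set is closed, and $\mathcal R=\bigcup_kE(1/k,0)$.

**Lemma 5.5.** *Under* (C), *for each $\delta>0$ there is $C_\delta<\infty$ such that $\operatorname{vol}E(\delta,\epsilon)\le C_\delta\epsilon$ for $0\le\epsilon\le\delta/4$.*

*Proof.* For $x,u,v$ as above, $\delta\le2D(x)+2\epsilon$, so $x\in Q:=Q_{\delta/4}$. Uniform continuity on $Q\times U$ gives $\eta>0$, independent of $x$ and $\epsilon$, such that $|u-v|\ge\eta$.

Cover $U$ by finitely many closed sets $U_i$ of diameter at most $\eta/4$, and put $h_i(x):=\min_{u\in U_i}FH[x,u]$. Then $E(\delta,\epsilon)$ is covered by the sets
$$\{x\in Q:|h_i(x)-h_j(x)|\le\epsilon\},\tag{4}$$
taken over the pairs for which some $u\in U_i$ and $v\in U_j$ satisfy $|u-v|\ge\eta$.

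For such a pair let $\xi:=(u-v)/|u-v|$. Since $\xi\cdot u=-\xi\cdot v=|u-v|/2$, the inner product with $\xi$ is at least $\eta/4$ on $U_i$ and negative on $U_j$. Let $\beta>0$ be the lower bound from Proposition 4.4(i). If $x$ and $x+t\xi$ lie in the convex set $Q$ and $t>0$, integration of $m$ gives
$$h_i(x+t\xi)\le h_i(x)-\beta\eta t/4,\qquad h_j(x+t\xi)\ge h_j(x).$$
So each line parallel to $\xi$ meets (4) in a set of diameter at most $8\epsilon/(\beta\eta)$. Since $Q$ is bounded, Fubini's theorem completes the proof. □

**Proof of Theorem 3.1.** We may assume $a_n\le n^{1/2}$. Put $\epsilon_n:=(a_n/n)^{1/2}$. Let $\delta_n\to0$ so slowly that eventually $C_{\delta_n}\le a_n^{1/2}$ and $\epsilon_n\le\delta_n/4$, and take $E_n:=E(\delta_n,\epsilon_n)\cup\mathcal R$.

By Lemma 5.5, $\mathcal R$ is Lebesgue null and eventually $\operatorname{vol}(E_n)\le a_nn^{-1/2}$. For fixed $\delta$ and large $n$, we have $\gamma(E_n^c,\delta)\ge\epsilon_n$. Theorem 2.2 gives $\|L_n-J(\nu_n)\|_{E_n^c}\to0$ in outer probability.

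If $x\notin\mathcal R$, half-spaces at $x$ with small enough excess are within $\delta$ of $H[x]$. Hence, for every $\delta>0$,
$$\sup_{x\notin\mathcal R}|J(\nu_n)(x)-\nu_nH[x]|\le w(\nu_n,\delta).\tag{5}$$
With (3), this proves (1).

For the last assertion, take $F$ from Example 4.1 and suppose $\operatorname{vol}(E_n)<Kn^{-1/2}$ for large $n$. Then $A_n:=T_n\setminus E_n$ is non-empty and misses $\mathcal R$, and $n^{1/2}\gamma(A_n,\delta_0)\le K$. By Theorem 2.2 and (5), statement (1) fails. □

**Proof of Theorem 3.2.** The set $W:=\{D>0\}$ is open and convex, and it contains $\mathcal R$. Its boundary is Lebesgue null.

By Proposition 4.4, $b$ is a $C^1$ map from the $d$-dimensional manifold $\{m>0\}\subset U\times\mathbb R$ to $\mathbb R^d$. For compact $K\subset W$, the set $b^{-1}(K)$ is compact, being a closed subset of $\{(u,u\cdot x):u\in U,x\in K\}\subset\{m>0\}$. Hence the set $N$ of critical values of $b$ in $W$ is closed in $W$. It is null by Sard's (1942) theorem, which requires only $C^1$ when the dimensions are equal.

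Let $x_0\in W\setminus N$. Its preimage is compact and discrete, hence finite. The inverse function theorem and the compactness above give an open ball $B\subset W$ about $x_0$ and $C^1$ maps $u_1,\dots,u_k:B\to U$, distinct at every point, such that
$$b^{-1}(x)=\{(u_i(x),u_i(x)\cdot x):1\le i\le k\},\qquad x\in B.$$
By Proposition 4.4(ii), $V(x)\subset\{u_1(x),\dots,u_k(x)\}$, and $h_i(x):=FH[x,u_i(x)]$ has gradient
$$\nabla h_i(x)=-m(u_i(x),u_i(x)\cdot x)\,u_i(x).$$
These gradients are distinct. For $i\ne j$, the set $\{h_i=h_j\}$ is therefore a relatively closed $C^1$ hypersurface in $B$, possibly empty. The union of these sets contains $\mathcal R\cap B$, and hence $\bar{\mathcal R}\cap B$.

Countably many such balls cover $W\setminus N$, so $\bar{\mathcal R}$ is null. The convergence follows from Proposition 4.1(i) and Theorems 2.3(i) and 2.1. □

**Proof of Theorem 3.3.** For $g\in\mathcal L$, write $F_g$ and $D_g$ for its distribution and depth. The map $g\mapsto D_g$ is continuous for the uniform norms.

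Let $\mathcal L_+$ be the $G_\delta$ set of densities in $\mathcal L$ that are positive on $\mathbb B$. Let $\mathcal L_0\subset\mathcal L_+$ consist of those with Lipschitz constant less than $\lambda$. Mixing with $f_0$ shows that $\mathcal L_0$ is dense in $\mathcal L$.

For $g\in\mathcal L_+$, moving a point of $\mathbb B$ along a minimal direction strictly lowers its depth. So $D_g$ is constant on no ball in $\mathbb B$. Also, if $H\in\mathcal H$ and $\partial H$ meets $\mathbb B$, then
$$x\in H,\quad D_g(x)\ge F_gH\quad\Longrightarrow\quad x\text{ is the barycentre of }g\text{ on }\partial H.\tag{6}$$
Indeed, (2) and positivity force $x\in\partial H$ with $H$ minimal at $x$, and Proposition 4.4(ii) applies.

Fix an open ball $B\subset\mathbb B$ and $f\in\mathcal L_0$. Let $x_0\in B$ be given by Proposition 4.3(i) for $F_f$. Let $v$ be its minimal direction, and put $H:=H[x_0,v]$ and $Q(g):=\{D_g\ge F_gH\}$. By (6), $x_0$ is the barycentre of $f$ on $\partial H$.

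*Step 1. For $g$ in some open neighbourhood $\mathcal N$ of $f$, the set $Q(g)$ is non-empty and compact, and all maximizers of $v\cdot x$ over it lie in $B$.*

Let $g_k\to f$. Then $F_{g_k}H\to D_f(x_0)>0$, so eventually $Q(g_k)$ is a compact subset of $\mathbb B$. Each $p$ with $D_f(p)>D_f(x_0)$ eventually belongs to it.

A cluster point $x$ of maximizers therefore satisfies $D_f(x)\ge F_fH$ and $v\cdot x\ge v\cdot p$ for all such $p$. These points $p$ accumulate at $x_0$, so $x\in H$. By (6), $x=x_0$, which proves the claim.

*Step 2. Let $\mathcal N'$ be the open set $\{g\in\mathcal N:\sup_HD_g<F_gH\}$. Every $g\in\mathcal N'\cap\mathcal L_+$ has an essentially rough point in $B$.*

Let $x\in B$ be a maximizer as in Step 1. By continuity, $D_g(x)=F_gH$. Since $g$ is positive near $x$, distinct directions at $x$ give half-spaces at positive distance. So if $x$ were essentially smooth, it would have a single minimal direction $u$.

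If $u=v$, then $F_gH[x,v]=F_gH$, and positivity gives $x\in\partial H$. This contradicts $g\in\mathcal N'$. If $u\ne v$, then $\xi:=v-u$ satisfies $u\cdot\xi<0<v\cdot\xi$. Proposition 4.1(ii) gives $x+t\xi\in Q(g)$ for small $t>0$, which contradicts maximality.

*Step 3. The density $f$ lies in the closure of $\mathcal N'$.*

Take orthonormal coordinates $(z,s)$ with origin $x_0$ and $H=\{s\ge0\}$. For $0<\eta<1$, define
$$\tilde g(z,s):=\min\big\{(1+\eta)f(z,s),\ \max\{(1-\eta)f(z,s),\ f(z,0)+\eta s\}\big\},$$
and put $g:=\tilde g/\int\tilde g$.

If $f$ has Lipschitz constant $\lambda_f<\lambda$, then $\tilde g$ has Lipschitz constant at most $\max\{(1+\eta)\lambda_f,\lambda_f+\eta\}$. Also $|\tilde g-f|\le\eta f$. Hence $g\in\mathcal L_+\cap\mathcal N$ for small $\eta$, and $g\to f$ as $\eta\downarrow0$.

On $\partial H$ we have $\tilde g=f$, so the barycentre there is still the origin. In particular $\int z_1f(z,0)\,\mathrm dz=0$. For the tilted half-space $H_t:=\{s\ge tz_1\}$, this gives
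$$t^{-2}\Big(\int_H\tilde g-\int_{H_t}\tilde g\Big)=\int t^{-2}\int_0^{tz_1}\big[\tilde g(z,s)-f(z,0)\big]\,\mathrm ds\,\mathrm dz.$$
The outer integrand is bounded by a constant times $z_1^2$, and it vanishes for $|z|>2$.

Near any point $(z,0)\in\mathbb B$ we have $\tilde g(z,s)=f(z,0)+\eta s$, so the integrand equals $\eta z_1^2/2$ for small $t$. If $(z,0)\notin\bar{\mathbb B}$, it is zero for small $t$. By dominated convergence, the display tends to
$$\frac\eta2\int_{\{z:(z,0)\in\mathbb B\}}z_1^2\,\mathrm dz>0\qquad\text{as }t\to0.$$
Thus $D_g(x_0)<F_gH$. By (6), $D_g<F_gH$ throughout $H$. The supremum of $D_g$ over $H$ is attained, so $g\in\mathcal N'$.

*Conclusion.* The union of the sets $\mathcal N'$ over $f\in\mathcal L_0$ is open and dense in $\mathcal L$. Intersect these unions over a countable base of balls $B\subset\mathbb B$, and then intersect with $\mathcal L_+$. By Baire's theorem the result is a dense $G_\delta$ set.

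For each of its members, every ball in $\mathbb B$ meets $\mathcal R$. On no such ball is $D$ constant, so neither is $M$. Theorem 2.3(ii) rules out weak convergence on each of these balls, and hence on every set containing one. □
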